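# The variable metric forward–backward–forward algorithm for affine monotone operators: the threshold for strong convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed metric and a fixed step size, the forward–backward–forward algorithm converges strongly on affine monotone inclusions in Hilbert spaces. We determine how fast the metrics $(U_n)$ of its variable metric extension can move without destroying this property. Strong convergence holds whenever
$$\|U_{n+1}-U_n\|=o\Big(\frac{\log\log\log n}{n\log n}\Big).$$
It can fail if $o$ is replaced by $O$, even for a bounded skew linear operator and increasing metrics that converge in norm and stay arbitrarily close to the identity. The same threshold governs the variable metric proximal point and primal–dual algorithms. For sectorial operators no rate is needed.

## 1 Introduction

The proximal point algorithm [14] converges weakly to a zero of a maximally monotone operator, when one exists. Strong convergence can fail for this method [11] and for splitting methods [5], but these counterexamples are nonlinear. For affine operators and fixed parameters the convergence is strong, because the powers of an asymptotically regular linear nonexpansive operator converge pointwise [2]. This principle applies to Tseng's forward–backward–forward algorithm [16]. Recent results of this type cover a fixed degenerate preconditioner [4] and Landweber iterations with variable scalar steps [15].

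Vũ [17] let the metric in Tseng's algorithm change at every iteration, building on [8, 9]. He proved weak convergence for bounded metrics that increase up to summable factors. His criteria for strong convergence, such as demiregularity or a solution set with interior points, do not cover general linear equations. We ask whether his algorithm still converges strongly when the operators are affine.

Earlier results point both ways. Products of a decreasing sequence of positive contractions converge pointwise, by the solution of Paszkiewicz's conjecture in [1], whereas products formed from three orthogonal projections need not [12]. A loss of strong convergence for linear operators under variable metrics is also the subject of a machine-generated problem in [13], concerning the forward–reflected–backward method. We know of no earlier result relating strong convergence on affine problems to the speed of the metrics. We show that the critical speed is
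$$\omega(t)=\frac{\log\log\log t}{t\log t}\qquad(t\ge16).$$

Section 2 contains the algorithm and an estimate for resolvents. Section 3 proves strong convergence below the critical speed, and Section 4 constructs a counterexample at that speed. Section 5 transfers both results to the primal–dual algorithm of [17].

## 2 Notation and background

Throughout, $\mathcal K$ is a real Hilbert space and $\mathcal B(\mathcal K)$ is its space of bounded linear operators. We write $\succcurlyeq$ for the Loewner order and $\mathcal P_\alpha(\mathcal K)$ for the set of self-adjoint $W\in\mathcal B(\mathcal K)$ with $W\succcurlyeq\alpha\,\mathrm{Id}$. We set $\|x\|_W^2=\langle Wx\mid x\rangle$ and $(f\otimes g)x=\langle g\mid x\rangle f$. If $D\succcurlyeq0$, then
$$\|Dx\|^2\le\|D\|\,\langle Dx\mid x\rangle. \tag{2.1}$$
The letter $C$ denotes constants that do not depend on the running indices. A sequence $(g_k)$ has *finite quadratic variation* if the sums $\sum_i\|g_{k_{i+1}}-g_{k_i}\|^2$ are bounded uniformly over all $k_0<k_1<\cdots$. Such a sequence is Cauchy.

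For monotone operators we follow [3]; in particular $J_A=(\mathrm{Id}+A)^{-1}$. A set-valued operator is *affine* (*linear*) if its graph is an affine (vector) subspace. The *linear part* of an affine operator is the linear operator with parallel graph. Let $M$ be linear and maximally monotone. If $\lambda,\kappa>0$ and $W\in\mathcal P_\kappa(\mathcal K)$, then $(W+\lambda M)^{-1}$ belongs to $\mathcal B(\mathcal K)$ and has norm at most $1/\kappa$. We call $M$ *sectorial* if
$$(\forall (w,u),(w',u')\in\operatorname{gra}M)\quad \langle u\mid w'\rangle^2\le C\,\langle u\mid w\rangle\langle u'\mid w'\rangle. \tag{2.2}$$

**Theorem 2.1** ([17, Theorem 3.1]). *Let $\alpha,\beta>0$, let $(\eta_n)\in\ell^1_+(\mathbb N)$, and suppose that*
$$\mu=\sup_n\|U_n\|<+\infty\quad\text{and}\quad(1+\eta_n)U_{n+1}\succcurlyeq U_n\in\mathcal P_\alpha(\mathcal K). \tag{2.3}$$
*Let $A$ be maximally monotone, let $B\colon\mathcal K\to\mathcal K$ be monotone and $\beta$-Lipschitzian, and suppose that $\operatorname{zer}(A+B)\ne\varnothing$. Let $(a_n),(b_n),(c_n)$ be absolutely summable, let $0<\varepsilon<1/(\beta\mu+1)$, and let $\gamma_n\in[\varepsilon,(1-\varepsilon)/(\beta\mu)]$. Starting from $x_0\in\mathcal K$, iterate*
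$$\left\lfloor\begin{aligned}
y_n&=x_n-\gamma_nU_n(Bx_n+a_n)\\
p_n&=J_{\gamma_nU_nA}\,y_n+b_n\\
q_n&=p_n-\gamma_nU_n(Bp_n+c_n)\\
x_{n+1}&=x_n-y_n+q_n.
\end{aligned}\right. \tag{2.4}$$
*Then $\sum_n\|x_n-p_n\|^2<+\infty$ and $x_n\rightharpoonup\overline x$ for some $\overline x\in\operatorname{zer}(A+B)$.*

The next lemma controls resolvents whose parameter and metric vary together. Its proof uses an inequality going back to Crandall and Pazy [10] and the dyadic decomposition of Rademacher and Menshov.

**Lemma 2.2.** *Let $M$ be linear and maximally monotone, let $0<\kappa<1$, and let $\mathrm{Id}\succcurlyeq W_k\succcurlyeq W_{k+1}\succcurlyeq\kappa\,\mathrm{Id}$. Let $0<\lambda_0<\lambda_1<\cdots$, let $(g_k)$ have finite quadratic variation, and set $v_k=(W_k+\lambda_kM)^{-1}g_k$. Then the following hold.*

(i) *$(v_k)$ converges strongly.*

(ii) *There exists $\theta\in\,]0,1[$ such that, for every $K\ge1$,*
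$$\sum_{k<K}\Big(\|v_{k+1}-v_k\|^2+\langle(W_k-W_{k+1})v_{k+1}\mid v_{k+1}\rangle\Big)\le CK^{1-\theta}. \tag{2.5}$$

*Proof.* Set $R_k=\mathrm{Id}-W_k$ and $J_k=J_{\lambda_kM}$. Since $v_k=J_k(g_k+R_kv_k)$,
$$v_k=\sum_{m\ge0}v_k^m,\quad\text{where}\quad v_k^m=(J_kR_k)^mJ_kg_k\quad\text{and}\quad\|v_k^m\|\le C(1-\kappa)^m. \tag{2.6}$$
Let $k<l$ and $z\in\mathcal K$. By (2.1), $\|(R_l-R_k)z\|^2\le\langle(R_l-R_k)z\mid z\rangle$. Next, set $r=z-J_kz$, $r'=z-J_lz$, and $t=\lambda_k/\lambda_l$. Monotonicity of $M$ gives $\langle r-tr'\mid r'-r\rangle\ge0$, that is,
$$(1+t)\|r'-r\|^2\le(1-t)(\|r'\|^2-\|r\|^2).$$
Thus $\|(J_l-J_k)z\|^2\le\|z-J_lz\|^2-\|z-J_kz\|^2$. Both bounds telescope. Hence, for $Y\in\{R,J\}$ and $k_0<k_1<\cdots$,
$$\sum_i\|(Y_{k_{i+1}}-Y_{k_i})z\|^2\le\|z\|^2. \tag{2.7}$$

(i): By (2.7), the contractions $R_k$ and $J_k$ converge pointwise. So each $(v_k^m)_k$ converges strongly, and (2.6) gives the claim.

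(ii): It suffices to take $K=2^L$. For $0\le j\le L$, let $\mathcal I_j$ be the subdivision of $[0,K]$ into $2^j$ equal intervals $I=[I^-,I^+]$. For $\boldsymbol z=(z_k)_{0\le k\le K}$, set
$$\Delta_j(\boldsymbol z)=\Big(\sum_{I\in\mathcal I_j}\|z_{I^+}-z_{I^-}\|^2\Big)^{1/2},\qquad[\boldsymbol z]=\|z_K\|+\max_j2^{-j/4}\Delta_j(\boldsymbol z).$$
Let $(E_I)_{I\in\mathcal I_j}$ be linear operators such that $\sum_I\|E_Iz\|^2\le\|z\|^2$ for every $z$. We claim that
$$\Big(\sum_{I\in\mathcal I_j}\|E_Iz_{I^+}\|^2\Big)^{1/2}\le\|z_K\|+\sum_{i=1}^j\Delta_i(\boldsymbol z)\le7\cdot2^{j/4}[\boldsymbol z]. \tag{2.8}$$
Indeed, let $I_i\in\mathcal I_i$ contain $I$, and write $z_{I^+}=z_K+\sum_{i=1}^j(z_{I_i^+}-z_{I_{i-1}^+})$. The $i$th difference depends only on $I_i$. It vanishes if $I_i$ is the right half of $I_{i-1}$, and otherwise it is minus the increment of $\boldsymbol z$ over that right half. Grouping the intervals $I$ according to $I_i$ bounds its contribution by $\Delta_i(\boldsymbol z)$, and Minkowski's inequality gives (2.8).

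For $Y\in\{R,J\}$ we have
$$Y_{I^+}z_{I^+}-Y_{I^-}z_{I^-}=(Y_{I^+}-Y_{I^-})z_{I^+}+Y_{I^-}(z_{I^+}-z_{I^-}).$$
So (2.7) and (2.8) yield $[(Y_kz_k)_k]\le8[\boldsymbol z]$. Since $[\boldsymbol g]$ is bounded independently of $K$, it follows that $[\boldsymbol v^m]\le C\,64^m$.

Let $\Psi(\boldsymbol v)$ be the square root of the left side of (2.5). Then $\Psi$ is a seminorm. Applying (2.8) with $j=L$ and $E_{[k,k+1]}=(W_k-W_{k+1})^{1/2}$ gives $\Psi(\boldsymbol z)\le8K^{1/4}[\boldsymbol z]$. Together with (2.6), this shows that, for $0<s<1$,
$$\Psi(\boldsymbol v^m)\le C\min\{64^mK^{1/4},(1-\kappa)^mK^{1/2}\}\le C\big(64^s(1-\kappa)^{1-s}\big)^mK^{1/2-s/4}.$$
Choose $s$ such that $64^s(1-\kappa)^{1-s}<1$ and sum over $m$. This proves (2.5) with $\theta=s/2$. ∎

## 3 Strong convergence for affine operators

**Theorem 3.1.** *In the setting of Theorem 2.1, suppose that $A+B$ is affine, with linear part $M$, and that at least one of the following conditions holds.*

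(i) *$\sum_{n=N}^{N^2}\|U_{n+1}-U_n\|=o(\log\log\log N)$.*

(ii) *$\|U_{n+1}-U_n\|=o(\omega(n))$.*

(iii) *$(1+\nu_n)U_n\succcurlyeq U_{n+1}$ for some $(\nu_n)\in\ell_+^1(\mathbb N)$ and every $n$.*

(iv) *$M$ is sectorial.*

*Then $(x_n)$ and $(p_n)$ converge strongly to $\overline x$.*

*Proof.* The operator $A+B$ is maximally monotone, and so is $M$. Set
$$\pi_n=\alpha^{-1}\prod_{i<n}(1+\eta_i),\quad W_n=(\pi_nU_n)^{-1},\quad\tau_n=\gamma_n/\pi_n,\quad D_n=W_n-W_{n+1}.$$
By (2.3), $\mathrm{Id}\succcurlyeq W_n\succcurlyeq W_{n+1}\succcurlyeq\kappa\,\mathrm{Id}$ for some $\kappa\in\,]0,1[$. The $\tau_n$ lie in a compact subset of $]0,+\infty[$, and
$$\|D_n\|\le C(\eta_n+\|U_{n+1}-U_n\|). \tag{3.1}$$
As in [17], introduce
$$\widetilde p_n=J_{\gamma_nU_nA}(x_n-\gamma_nU_nBx_n),\qquad u_n=\gamma_n^{-1}U_n^{-1}(x_n-\widetilde p_n)+B\widetilde p_n-Bx_n.$$
Then $u_n\in(A+B)\widetilde p_n$. Since $J_{\gamma_nU_nA}$ is nonexpansive for $\|\cdot\|_{W_n}$, we have $\sum_n\|p_n-\widetilde p_n\|<+\infty$. Put $z_n=x_n-\overline x$, $w_n=\widetilde p_n-\overline x$, and
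$$\sigma_n=\|z_n-w_n\|+\|u_n\|,\qquad e_n=p_n-\widetilde p_n+\gamma_nU_n(B\widetilde p_n-Bp_n+a_n-c_n).$$
Theorem 2.1 and (2.4) give $z_n\rightharpoonup0$ and
$$(w_n,u_n)\in\operatorname{gra}M,\qquad z_{n+1}=z_n-\tau_nW_n^{-1}u_n+e_n,\qquad\sum_n(\sigma_n^2+\|e_n\|)<+\infty. \tag{3.2}$$

Expanding the square shows that, for all $z,w,u\in\mathcal K$,
$$\|z-\tau_nW_n^{-1}u\|_{W_n}^2\le\|z\|_{W_n}^2-2\tau_n\langle u\mid w\rangle+C(\|z-w\|+\|u\|)^2. \tag{3.3}$$
Set $d_n=\langle D_nz_{n+1}\mid z_{n+1}\rangle\ge0$ and $\delta_n=\langle u_n\mid w_n\rangle\ge0$. Since $(z_n)$ is bounded,
$$\|z_{n+1}\|_{W_{n+1}}^2+d_n+2\tau_n\delta_n\le\|z_n\|_{W_n}^2+C(\sigma_n^2+\|e_n\|).$$
Hence $\sum_n(d_n+\delta_n)<+\infty$ and $(\|z_n\|_{W_n})$ converges. As $z_n\rightharpoonup0$ and $x_n-p_n\to0$, it is enough to find a strongly convergent subsequence of $(z_n)$.

Define
$$g_n=W_nz_n+\sum_{i<n}\tau_iu_i. \tag{3.4}$$
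Then $g_{n+1}-g_n=W_ne_n-D_nz_{n+1}$. For $n<m$ and $\|\zeta\|=1$, Cauchy–Schwarz gives
$$\Big|\sum_{n\le i<m}\langle D_iz_{i+1}\mid\zeta\rangle\Big|^2\le\langle(W_n-W_m)\zeta\mid\zeta\rangle\sum_{n\le i<m}d_i\le\sum_{n\le i<m}d_i.$$
Thus $\|g_m-g_n\|\le\sum_{n\le i<m}\|e_i\|+(\sum_{n\le i<m}d_i)^{1/2}$. Consequently $(g_n)$ has finite quadratic variation.

(i): Set
$$N_k=2^{4^k},\qquad\lambda_k=N_k^{3/2},\qquad v_k=(W_{N_k}+\lambda_kM)^{-1}g_{N_k}.$$
Lemma 2.2 applies to $(v_k)$. We show that, for infinitely many $k$, some $z_n$ with $N_k\le n<N_{k+1}$ is close to $v_{k+1}$.

Fix $k$ and write $N=N_k$, $\lambda=\lambda_k$, and $v=v_{k+1}$. Then $N_{k+1}=N^4$, and
$$h=\lambda_{k+1}^{-1}(g_{N_{k+1}}-W_{N_{k+1}}v)\in Mv,\qquad\|h\|\le CN^{-6}.$$
Let $G_n=(W_n+\lambda M)^{-1}$ and $F_n=G_nW_n$. Both have norm at most $1/\kappa$. For every $z$ we have $W_n(z-F_nz)\in\lambda MF_nz$, and therefore
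$$F_{n+1}z=F_nz-G_{n+1}D_n(z-F_nz). \tag{3.5}$$
If $(w,u)\in\operatorname{gra}M$, then $w=G_n(W_nw+\lambda u)$, so that
$$w-F_nw=\lambda G_nu\quad\text{and}\quad(F_nw,\,W_nG_nu)\in\operatorname{gra}M. \tag{3.6}$$

For $N\le n\le N^4$, set $f_n=F_nz_n-v$ and $\widehat f_n=F_nz_{n+1}-v$. These vectors are bounded uniformly in $k$ and $n$. By (3.4) and (3.6),
$$F_Nz_N=v_k-\lambda^{-1}\sum_{i<N}\tau_i(w_i-F_Nw_i).$$
Hence
$$\|f_N\|\le\|v_k-v_{k+1}\|+CN^{-1/2}. \tag{3.7}$$
Next, (3.2) gives
$$\widehat f_n=f_n-\tau_nW_n^{-1}(W_nG_nu_n-h)+\big(F_ne_n-\tau_nW_n^{-1}h\big).$$
The pair $(F_nw_n-v,\,W_nG_nu_n-h)$ lies in $\operatorname{gra}M$ by (3.6) and linearity. Applying (3.3) to this pair, with $z=f_n$, yields
$$\|\widehat f_n\|_{W_n}^2\le\|f_n\|_{W_n}^2+C(\sigma_n^2+\|e_n\|+N^{-6}).$$
On the other hand, (3.5) gives $f_{n+1}=\widehat f_n-G_{n+1}D_n(z_{n+1}-v-\widehat f_n)$. By (2.1),
$$\|f_{n+1}\|_{W_{n+1}}\le(1+C\|D_n\|)\|\widehat f_n\|_{W_n}+C\|D_n\|^{1/2}\big(d_n+\langle D_nv\mid v\rangle\big)^{1/2}.$$
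We square this inequality, using $\|D_n\|\le1$ and $2\|D_n\|^{1/2}ab\le\|D_n\|a^2+b^2$, and obtain
$$\|f_{n+1}\|_{W_{n+1}}^2\le(1+C\|D_n\|)\|f_n\|_{W_n}^2+C\big(\sigma_n^2+\|e_n\|+d_n+\langle D_nv\mid v\rangle+N^{-6}\big).$$
Iterating from (3.7) gives
$$\max_{N_k\le n\le N_{k+1}}\|f_n\|^2\le Ce^{CV_k}\,\Gamma_k, \tag{3.8}$$
where $V_k=\sum_{N_k\le n<N_{k+1}}\|D_n\|$ and
$$\begin{aligned}\Gamma_k={}&\|v_k-v_{k+1}\|^2+\langle(W_{N_k}-W_{N_{k+1}})v_{k+1}\mid v_{k+1}\rangle\\&+N_k^{-1}+\sum_{N_k\le n<N_{k+1}}(\sigma_n^2+\|e_n\|+d_n).\end{aligned}$$

By Lemma 2.2(ii), $\sum_{k<K}\Gamma_k\le CK^{1-\theta}$. Hence $\Gamma_k\le k^{-\theta/2}$ for all $k$ in an infinite set $\mathbb S$. Since $\log\log\log N_k\sim\log k$, it follows from (3.1) and hypothesis (i), used at $N_k$ and at $N_k^2$, that $V_k=o(\log k)$. So the right side of (3.8) tends to $0$ along $\mathbb S$.

Finally, let $n=n_k$ minimize $\sigma_n$ over $N_k\le n<N_{k+1}$. Then $\sigma_n\le CN_k^{-2}$ by (3.2), and (3.6) gives
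$$\|z_n-F_nz_n\|\le C\|z_n-w_n\|+\lambda_k\|G_nu_n\|\le CN_k^{-1/2}.$$
Thus $z_{n_k}-v_{k+1}\to0$ along $\mathbb S$. By Lemma 2.2(i), $(z_{n_k})_{k\in\mathbb S}$ converges strongly.

(ii): The sums $\sum_{n=N}^{N^2}1/(n\log n)$ are bounded, so (i) holds.

(iii): Here $\|U_{n+1}-U_n\|\le\mu\max\{\eta_n,\nu_n\}$, so (i) holds.

(iv): The sequence $s_n=\sum_{i<n}\tau_iu_i=g_n-W_nz_n$ is bounded, and
$$\|z_n\|_{W_n}^2=\langle g_n\mid z_n\rangle-\langle s_n\mid z_n-w_n\rangle-\langle s_n\mid w_n\rangle.$$
The first two terms tend to $0$, because $(g_n)$ converges strongly, $z_n\rightharpoonup0$, and $\sigma_n\to0$. By (2.2),
$$|\langle s_n\mid w_n\rangle|\le C\sum_{i<n}\sqrt{\delta_i\delta_n}\le C\sqrt{n\delta_n}.$$
Since $(\delta_n)$ is summable, $\varliminf n\delta_n=0$. Hence $\varliminf\|z_n\|=0$. ∎

**Example 3.2.** Let $L$ be a bounded linear operator from $\mathcal K$ to a Hilbert space and let $V\subset\mathcal K$ be a closed affine subspace. Suppose that $\|L\cdot-r\|$ attains its minimum on $V$. Take for $A$ the normal cone operator of $V$, and let $B=L^*(L\cdot-r)$. Then (2.4) converges strongly to a minimizer for every choice of metrics and parameters allowed in Theorem 2.1.

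*Proof.* If $(w,u)$ and $(w',u')$ lie in $\operatorname{gra}M$, then $\langle u\mid w'\rangle=\langle Lw\mid Lw'\rangle$. So Theorem 3.1(iv) applies. ∎

## 4 Failure of strong convergence at the critical speed

**Theorem 4.1.** *Let $\mathcal K$ be separable and infinite-dimensional, and let $0<\delta\le1/2$. There exist an injective $S\in\mathcal B(\mathcal K)$ with $S^*=-S$ and $\|S\|\le1/2$, self-adjoint operators $(U_n)$, and a point $x_0$ with the following properties.*

(i) *$(1+\delta)\mathrm{Id}\succcurlyeq U_{n+1}\succcurlyeq U_n\succcurlyeq\mathrm{Id}$, and $(U_n)$ converges in operator norm.*

(ii) *$\|U_{n+1}-U_n\|=O(\omega(n))$.*

(iii) *For $A=0$, $B=S$, $\gamma_n\equiv1$, and zero errors, the sequence $(x_n)$ in (2.4) converges weakly but not strongly to $0$.*

These data satisfy the assumptions of Theorem 2.1 with $\beta=1/2$, $\varepsilon=1/4$, and $\eta_n\equiv0$.

The orbit will be a travelling wave. Before the algorithm can damp it, the metric hands its energy to a much wider wave, and this is repeated forever. The derivative of the metric annihilates the ideal state, so that almost no energy is lost. A similar principle underlies the state transfer protocol of [6] in quantum optics.

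*Proof.* We may take $\mathcal K=\bigoplus_{k\in\mathbb N}L^2(\mathbb R)$, whose summands we call lines. A prime denotes differentiation in the space variable $s$, and a dot denotes differentiation in time. Set
$$T_hf=f(\cdot-h),\qquad S=\tfrac14(T_{-2}-T_2).$$
Then $S^*=-S$ and $\|S\|\le1/2$. The operator $S$ is injective because a periodic function in $L^2(\mathbb R)$ vanishes. For smooth $f$ we have $Sf=\frac14\int_{-2}^2T_hf'\,dh$, whence
$$\|Sf\|\le\|f'\|\quad\text{and}\quad\|Sf-f'\|\le\|f''\|. \tag{4.1}$$

Fix a large integer $k_0$, and set
$$t_k=\lceil\exp(1.1^k)\rceil,\qquad L_k=t_k^{2/3},\qquad\epsilon_k=k^{-4}.$$
For $k\ge k_0$, *stage $k$* is the time interval $[t_k,t_{k+1}[$. On it, define $\nu$ and $\rho$ by
$$\nu(t)=\frac{m_k}{t\log t},\qquad\dot\rho=\nu\rho(1-\rho),\qquad\rho(t_k)=\epsilon_k,$$
where
$$m_k=\frac{\log\big((\epsilon_k^{-1}-1)(\epsilon_{k+1}^{-1}-1)\big)}{\log\log t_{k+1}-\log\log t_k}.$$
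With this choice, $\rho$ increases to $1-\epsilon_{k+1}$ at the end of the stage. Moreover $m_k=O(\log k)$, so
$$\nu(t)\le C\omega(t)\le C/t\quad\text{and}\quad|\dot\nu(t)|\le C/t^2. \tag{4.2}$$

In stage $k$, the indices $1$ and $2$ refer to lines $k$ and $k+1$. Define amplitudes, widths, and rates by
$$\begin{aligned}
r_1&=\sqrt{1-\rho},&\quad\ell_1&=\frac{L_k\,\epsilon_{k-1}(1-\rho)}{(1-\epsilon_k)^2},&\quad\theta_1&=\nu r_2^2,\\
r_2&=\sqrt\rho,&\ell_2&=\frac{L_{k+1}\,\epsilon_k}{\rho},&\theta_2&=\nu r_1^2.
\end{aligned}$$
Then $k^{-8}L_k\le\ell_1\le L_k$ and $k^{-4}L_{k+1}\le\ell_2\le L_{k+1}$.

Fix $\phi\in C_c^\infty(]-1,0[)$ with $\|\phi\|_{L^2}=1$. Let $\phi_i$ be the function $\ell_i^{-1/2}\phi(\cdot/\ell_i)$ placed on line $k+i-1$. Let $P_i$ be the orthogonal projection onto the functions on that line which are supported in $[-L_{k+i-1},0]$. Set $\xi_i=r_i\phi_i$, $\xi=\xi_1+\xi_2$, and
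$$Q=\theta_1P_1+\theta_2P_2-\nu r_1r_2(\phi_1\otimes\phi_2+\phi_2\otimes\phi_1). \tag{4.3}$$
Put $Q(t)=0$ for $t<t_{k_0}$. Finally, define
$$H(t)=\int_0^tT_\tau Q(\tau)T_{-\tau}\,d\tau,\qquad U_n=(\mathrm{Id}-H(n))^{-1},\qquad X(t)=T_t\xi(t),$$
where the integral is taken in the strong sense. Note that $\|X(t)\|=1$ for $t\ge t_{k_0}$.

(i)&(ii): With the unit vector $\psi=r_2\phi_1-r_1\phi_2$,
$$Q=\nu\,\psi\otimes\psi+\theta_1(P_1-\phi_1\otimes\phi_1)+\theta_2(P_2-\phi_2\otimes\phi_2).$$
Hence $\nu(P_1+P_2)\succcurlyeq Q\succcurlyeq0$. By Fubini's theorem, $\int_{\mathbb R}T_\tau(P_1+P_2)T_{-\tau}\,d\tau$ has norm $L_{k+1}$. So the contribution of stage $k$ to $H$ has norm at most $CL_{k+1}/t_k\le Ct_k^{-4/15}$.

Thus $H$ is increasing and converges in norm, and $\|H(t)\|\le\delta/(1+\delta)$ if $k_0$ is large. This shows that $U_n$ is well defined and proves (i). Since $\|U_{n+1}-U_n\|\le(1+\delta)^2\int_n^{n+1}\nu$, (ii) follows from (4.2).

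(iii): We first show that the residual
$$\mathcal R(t)=(\mathrm{Id}-H(t))\dot X(t)+SX(t)$$
is absolutely summable over the integers $t\ge t_{k_0}$. Derivatives at $t_k$ are taken from the right.

Work in stage $k$, and write $N=t_k$ and $\Lambda=L_{k+1}$. Then $t_{k+1}\le CN^{11/10}$, and $\Lambda$ is comparable to $N^{11/15}$, so we may assume that $\Lambda\le N/2$. We write $a\lesssim b$ for $a\le Ck^Cb$. In particular, $\ell_1/\ell_2\lesssim N^{-1/15}$.

We have $\dot\ell_i=-\theta_i\ell_i$, and hence $\dot\phi_i=\theta_i(\phi_i/2+s\phi_i')$. Also $\dot r_1=-\theta_1r_1/2$ and $\dot r_2=\theta_2r_2/2$. Therefore
$$\dot\xi=\theta_1s\xi_1'+\theta_2s\xi_2'+\theta_2\xi_2. \tag{4.4}$$
Each time derivative costs a factor $C/t$, and each space derivative of $\phi_i$ costs a factor $C/\ell_i$. Thus
$$\begin{gathered}\|Q\|+\|\dot\xi\|\le C/t,\qquad\|\dot Q\|\le C/t^2,\\ \|\xi'\|\lesssim N^{-2/3},\qquad\|\ddot\xi\|+\|\dot\xi'\|+\|\xi''\|\lesssim N^{-4/3}.\end{gathered} \tag{4.5}$$

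Set $\widetilde H=T_{-t}H(t)T_t$. Every $Q(\tau)$ annihilates the functions supported in $[0,+\infty[$. So, if $f$ is supported in $[-\Lambda,0]$,
$$\widetilde Hf=\int_0^\Lambda T_{-h}Q(t-h)T_hf\,dh\quad\text{and}\quad\|\widetilde Hf\|\le\frac{C\Lambda}{t}\|f\|. \tag{4.6}$$
Since $\dot X=T_t(\dot\xi-\xi')$, we have
$$T_{-t}\mathcal R=(\dot\xi+\widetilde H\xi')-\widetilde H\dot\xi+(S\xi-\xi').$$
By (4.1), (4.5), and (4.6),
$$\|\mathcal R(t)\|\lesssim\|\dot\xi+\widetilde H\xi'\|+\Lambda t^{-2}+N^{-4/3}. \tag{4.7}$$
For $t_k\le t<t_k+\Lambda$, these estimates give $\|\mathcal R(t)\|\lesssim\Lambda N^{-5/3}$. The integers in this range therefore contribute $\lesssim\Lambda^2N^{-5/3}\lesssim N^{-1/5}$.

Now let $t_k+\Lambda\le t<t_{k+1}$. In (4.6) with $f=\xi'$, replace $Q(t-h)$ by $Q(t)$. The error is at most $C\Lambda^2t^{-2}\|\xi'\|\lesssim t^{-1}N^{-1/5}$. By (4.3), the resulting integral consists of the following terms.

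(a) *The diagonal terms.* On its line, $T_{-h}P_iT_h$ is multiplication by $1_{[-L_{k+i-1},0]}(s+h)$. For $s$ in the support of $\xi_i$ and $h\ge0$, this indicator equals $1$ exactly when $h\le-s$. Hence
$$\theta_i\int_0^\Lambda T_{-h}P_iT_h\xi'\,dh=-\theta_is\xi_i'.$$

(b) *The term from the narrow wave to the wide wave.* It equals
$$-\nu r_1r_2\int_0^\Lambda\chi_1(h)\,T_{-h}\phi_2\,dh,\qquad\chi_1(h)=\langle\phi_1\mid T_h\xi_1'\rangle=-\frac{d}{dh}\langle\phi_1\mid T_h\xi_1\rangle.$$
The function $\chi_1$ vanishes for $h\ge\ell_1$, is bounded by $C/\ell_1$, and satisfies $\int_0^\Lambda\chi_1=r_1$. Moreover $\|T_{-h}\phi_2-\phi_2\|\le Ch/\ell_2$. So this term differs from $-\nu r_1^2r_2\phi_2=-\theta_2\xi_2$ by at most $C\nu\ell_1/\ell_2$.

(c) *The term from the wide wave to the narrow wave.* It equals
$$-\nu r_1r_2\int_0^\Lambda\chi_2(h)\,T_{-h}\phi_1\,dh,\qquad\chi_2(h)=\langle\phi_2\mid T_h\xi_2'\rangle.$$
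Here $\chi_2$ vanishes for $h\ge\ell_2$ and is bounded by $C/\ell_2$. By Young's convolution inequality, the norm of this term is at most
$$\nu\,\|\chi_2\|_{L^2(0,\Lambda)}\|\phi_1\|_{L^1}\le C\nu(\ell_1/\ell_2)^{1/2}.$$

The main parts in (a) and (b) cancel (4.4) exactly. Hence $\|\dot\xi+\widetilde H\xi'\|\lesssim t^{-1}N^{-1/30}$. Summing (4.7) over the stage, we obtain
$$\sum_{t_k\le n<t_{k+1}}\big(\|\mathcal R(n)\|+N^{-4/3}\big)\lesssim N^{-1/30}\log N, \tag{4.8}$$
and this bound is summable in $k$.

We now return to (2.4), which reads
$$x_{n+1}=\Phi_nx_n,\qquad\Phi_n=\mathrm{Id}-Z_n+Z_n^2,\qquad Z_n=U_nS.$$
For the scalar product defined by $W_n=U_n^{-1}$, the operator $Z_n$ is skew and has norm at most $3/4$. Therefore
$$\|\Phi_nx\|_{W_{n+1}}^2\le\|\Phi_nx\|_{W_n}^2=\|x\|_{W_n}^2-\|Z_nx\|_{W_n}^2+\|Z_n^2x\|_{W_n}^2\le\|x\|_{W_n}^2. \tag{4.9}$$
Moreover, $\Phi_n=(\mathrm{Id}+Z_n)^{-1}(\mathrm{Id}+Z_n^3)$ is invertible.

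By the definition of $\mathcal R$, we have $Z_nX(n)=-\dot X(n)+U_n\mathcal R(n)$. By (4.1) and (4.5), $\|S\dot X\|+\|\ddot X\|\lesssim N^{-4/3}$. So, for $n$ in stage $k$, Taylor's formula gives
$$\|Z_n^2X(n)\|+\|X((n+1)^-)-\Phi_nX(n)\|\lesssim\|\mathcal R(n)\|+N^{-4/3}. \tag{4.10}$$
At time $t_{k+1}$, the amplitude and the width of the wave on line $k+1$ are continuous. The wave on line $k$ disappears and a wave on line $k+2$ appears, both with amplitude $\sqrt{\epsilon_{k+1}}$. Thus $X$ has a jump of norm $\sqrt2\,(k+1)^{-2}$. Together with (4.8) and (4.10), this yields
$$\sum_{n\ge t_{k_0}}\|X(n+1)-\Phi_nX(n)\|<+\infty.$$

Choose $m\ge t_{k_0}$ such that the sum over $n\ge m$ is at most $1/4$. Since the $\Phi_n$ are invertible, we can choose $x_0$ such that $x_m=X(m)$. By (4.9), $\|x_n-X(n)\|_{W_n}\le1/4$ for every $n\ge m$, and hence $\|x_n\|\ge1/2$. On the other hand, $\operatorname{zer}S=\{0\}$, so $x_n\rightharpoonup0$ by Theorem 2.1. ∎

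**Remark 4.2.**

(i) If the metrics in Theorem 4.1 are frozen at any $U_m$, or at their limit, every orbit converges strongly by Theorem 3.1. The failure is caused by the motion of the metric alone.

(ii) The variable metric proximal point algorithm, which is the case $B=0$ of (2.4), has the same threshold. Theorem 3.1 applies to it directly. For $A=S$, its iteration operator is
$$(\mathrm{Id}+Z_n)^{-1}=\mathrm{Id}-Z_n+(\mathrm{Id}+Z_n)^{-1}Z_n^2.$$
This operator is invertible and nonexpansive for $\|\cdot\|_{W_n}$. By (4.10), the end of the preceding proof applies to it as well.

(iii) Theorems 3.1 and 4.1 identify the order of the critical speed. They do not determine the best constant in front of $\omega(n)$.

## 5 Affine inclusions in duality

We turn to the composite model of [7], which is solved with variable metrics in [17, Section 4]. We write $B\,\square\,D=(B^{-1}+D^{-1})^{-1}$.

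**Problem 5.1.** Let $\mathcal H,\mathcal G_1,\dots,\mathcal G_m$ be real Hilbert spaces, let $z\in\mathcal H$ and $r_i\in\mathcal G_i$, and let $L_i\colon\mathcal H\to\mathcal G_i$ be nonzero, bounded, and linear. Let $A$ on $\mathcal H$ and $B_i$ on $\mathcal G_i$ be affine and maximally monotone. Let $E\colon\mathcal H\to\mathcal H$ and $D_i^{-1}\colon\mathcal G_i\to\mathcal G_i$ be affine, monotone, and $\chi$-Lipschitzian, where $\chi>0$. The primal inclusion, assumed to be solvable, is
$$z\in Ax+\sum_{i=1}^mL_i^*\big((B_i\,\square\,D_i)(L_ix-r_i)\big)+Ex.$$
A dual solution is a tuple $(v_1,\dots,v_m)$ such that, for some $x$, we have $z-\sum_iL_i^*v_i\in Ax+Ex$ and $v_i\in(B_i\,\square\,D_i)(L_ix-r_i)$ for every $i$.

On $\mathcal K=\mathcal H\oplus\mathcal G_1\oplus\cdots\oplus\mathcal G_m$, set
$$\begin{aligned}
\boldsymbol A(x,v_1,\dots,v_m)&=(Ax-z)\times(r_1+B_1^{-1}v_1)\times\cdots\times(r_m+B_m^{-1}v_m),\\
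\boldsymbol B(x,v_1,\dots,v_m)&=\Big(Ex+\sum_iL_i^*v_i,\;(D_i^{-1}v_i-L_ix)_{1\le i\le m}\Big),\\
\boldsymbol U_n&=U_{0,n}\oplus U_{1,n}\oplus\cdots\oplus U_{m,n},
\end{aligned}$$
where each sequence $(U_{i,n})_n$ satisfies (2.3). By [17, proof of Corollary 4.2], these data satisfy the assumptions of Theorem 2.1 with $\beta=\chi+(\sum_i\|L_i\|^2)^{1/2}$, and the zeros of $\boldsymbol A+\boldsymbol B$ consist of primal and dual solutions. The primal–dual algorithm of [17] is (2.4) applied to these data. Denote its iterates by $(x_n,v_{1,n},\dots,v_{m,n})$.

**Corollary 5.2.** *For this algorithm the following hold.*

(i) *If $\max_{0\le i\le m}\|U_{i,n+1}-U_{i,n}\|=o(\omega(n))$, then $(x_n)$ converges strongly to a primal solution and $(v_{1,n},\dots,v_{m,n})$ converges strongly to a dual solution.*

(ii) *There is an error-free instance with $m=1$ and $\max_i\|U_{i,n+1}-U_{i,n}\|=O(\omega(n))$ in which neither $(x_n)$ nor $(v_{1,n})$ converges strongly.*

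*Proof.* (i): The operator $\boldsymbol A+\boldsymbol B$ is affine, so Theorem 3.1(ii) applies.

(ii): Take $S$, $(U_n)$, and $x_0$ from Theorem 4.1, and let $\mathcal H=\mathcal G_1$ be the space on which they are defined. Set
$$A=E=0,\quad B_1^{-1}=D_1^{-1}=0,\quad z=r_1=0,\quad L_1=-S,$$
and let $U_{0,n}=U_{1,n}=U_n$ and $v_{1,0}=x_0$. With $\chi=\varepsilon=1/10$ we have $\beta\mu\le9/10$, so $\gamma_n\equiv1$ is admissible. Now $\boldsymbol A=0$ and $\boldsymbol B(x,v)=(Sv,Sx)$. By induction, both $(x_n)$ and $(v_{1,n})$ coincide with the sequence in Theorem 4.1(iii). ∎
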